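\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\mA}{\bm{A}}\newcommand{\mG}{\bm{G}}\newcommand{\mH}{\bm{H}}
\newcommand{\mL}{\bm{L}}\newcommand{\mP}{\bm{P}}\newcommand{\mW}{\bm{W}}
\newcommand{\mX}{\bm{X}}\newcommand{\vu}{\bm{u}}\newcommand{\vv}{\bm{v}}
\newcommand{\gL}{\mathcal{L}}\newcommand{\gR}{\mathcal{R}}
\newcommand{\gT}{\mathcal{T}}\newcommand{\sS}{\mathbb{S}}
\newcommand{\sY}{\mathbb{Y}}\newcommand{\sR}{\mathbb{R}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\title{Short Proofs and Sharp Rates for Adaptive and Implicit Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AIR model of Li, Sun, Wang and Wang completes a matrix by combining deep matrix factorization with a learned graph Laplacian. Its theory consists of two theorems. The first gives the dynamics of the singular values of the recovered matrix. We prove it in full by following the Gram matrix of a single factor. The proof needs neither the evolution equation of the product matrix nor an analytic singular value decomposition, and it covers every $C^1$ loss. The second asserts that the learned Laplacian converges exponentially. That assertion is false whenever the data have two distinct rows, so it cannot be proved as printed. A short integration of the flow shows that the printed bounds become true when $e^{-Dt}$ is replaced by $1/(1+Dt)$ and a sign in the limit is corrected, and that the order $1/t$ is exact.
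\end{abstract}

\section{Introduction}
Low rank and self-similarity are two standard priors in matrix completion. Deep Matrix Factorization (DMF) favors the first through its training dynamics, while the Dirichlet Energy (DE) imposes the second through a graph Laplacian. The Adaptive and Implicit Regularization (AIR) of Li et al.\ \cite{AIR} uses both and learns the Laplacian during training. They support the model with two theorems: the regularizer adds a damping term to the dynamics of each singular value \cite[Theorem 1]{AIR}, and the Laplacian converges exponentially while the regularizer vanishes \cite[Theorem 2]{AIR}.

This paper revisits both results with elementary arguments. Theorem~\ref{thm:sv} is the first result at full strength, under weaker regularity assumptions. The second result is \emph{not} proved in its printed form, because that form is false. Theorem~\ref{thm:conv} refutes the exponential rate and proves the sharp replacement, with no normalization or positivity assumption on the data. No lemma from \cite{AIR}, or from the literature on DMF or softmax flows, is used. Beyond basic analysis and linear algebra we need only the textbook inequalities of Ky Fan and Weyl.

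Section~\ref{sec:prelim} compares our arguments with earlier ones, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:theory} contains the two theorems. The Laplacian flow is integrated in Appendix~\ref{app:conv}, and Appendix~\ref{app:alt} treats a second parameterization that appears in \cite{AIR}.

\section{Preliminary}\label{sec:prelim}
\subsection{Related works}
\subsubsection{Singular values in deep matrix factorization}
Li et al.\ obtain their first theorem by inserting the gradient of the DE into the singular value formula of Arora et al.\ \cite[Theorem 3]{ACHL}. The work therefore lies in that formula. Its proof starts from the conservation of balancedness \cite{ACH,DHL}. It then aligns the singular value decompositions (SVDs) of all the factors to derive an equation for the product matrix, which is a sum of $L$ terms involving fractional matrix powers \cite{ACH}; see \cite{CR} for a streamlined account. Finally, it invokes the existence of an analytic SVD \cite{BBMN} and differentiates it.

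We keep the conservation law and drop the other two steps. The ingredients that replace them are individually known. Products of balanced factors telescope; see, e.g., \cite{BRTW}. Li, Luo and Lyu \cite{LLL} use the variable $\mX^{2/L}$ for symmetric factorizations, and Ladewig et al.\ \cite{LEW} write a Gram equation of the form \eqref{eq:Hdot} for balanced networks. Differentiating eigenvalue sums through Ky Fan's principle is classical \cite{OW}. Our contribution here is to combine these into a short proof, which also handles repeated and zero singular values.

\subsubsection{Gradient flow through a softmax}
For fixed data, the Laplacian flow in AIR is the softmax policy gradient flow of a bandit with $N=m^2$ arms. Mei et al.\ \cite{MXSS} prove upper and lower bounds of order $1/t$ for the discrete-time method, so this order is known for softmax dynamics. The shortest continuous-time argument we know is Walton's \cite{Walton}. It bounds the objective by $N^2/t$, and it relies on a separate lower bound for the probability of an optimal arm.

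We work in the reciprocal coordinates $e^{-\mW_{kl}}$. Barzdukas et al.\ \cite[Lemma A.2]{Barz} use them for the same flow, and Benhaim et al.\ \cite[Proposition 3.3]{BBK} give a related integral formula for the cross-entropy loss. The step we have not seen elsewhere is the identity \eqref{eq:clock}. It gives two-sided bounds for every entry at once, together with the bound $N/t$ for the objective and the exact asymptotic constants.

\subsection{Notations}
Bold letters denote vectors and matrices, a dot denotes $d/dt$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Eigenvalues and singular values are listed in descending order, and $0^0=1$. We use two standard facts \cite{Bhatia}.
\begin{itemize}
\item \emph{Ky Fan.} If $\mH$ is symmetric with eigenvalues $h_s$ and $\vv_1,\dots,\vv_j$ are orthonormal, then $\sum_{s\le j}\vv_s^\top\mH\vv_s\le\sum_{s\le j}h_s$. If $\vu_1,\dots,\vu_j$ are also orthonormal, then $\sum_{s\le j}\vu_s^\top\mX\vv_s\le\sum_{s\le j}\sigma_s(\mX)$ for every $\mX$.
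\item \emph{Weyl.} Each singular value is a $1$-Lipschitz function of the matrix in the spectral norm.
\end{itemize}

\section{The Adaptive Laplacian Model}\label{sec:model}
\subsection{Dirichlet energy with learned weights}
Let $\gT(\mX)$ be a matrix with $m$ rows, and let $c_{kl}$ be the squared Euclidean distance between rows $k$ and $l$. A symmetric nonnegative matrix $\mA\in\sR^{m\times m}$ has the positive semidefinite Laplacian $\mL$ whose off-diagonal entries are $-\mA_{kl}$ and whose rows sum to zero. The DE is
\begin{equation}\label{eq:DE}
\gR=\mathrm{tr}\big(\gT(\mX)^\top\mL\,\gT(\mX)\big)=\frac12\sum_{k,l}c_{kl}\mA_{kl}.
\end{equation}
AIR generates $\mA$ from a trainable matrix $\mW\in\sR^{m\times m}$ by
\begin{equation}\label{eq:soft}
S=\sum_{k,l}e^{\mW_{kl}},\qquad \mP_{kl}=e^{\mW_{kl}}/S,\qquad \mA=\mP+\mP^\top .
\end{equation}
This is the definition in \cite[Appendix B]{AIR}, from which the limit in their Theorem 2 is computed. The main text of \cite{AIR} prints a different formula,
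\begin{equation}\label{eq:alt}
\mA_{kl}=e^{\mW_{kl}+\mW_{lk}}/S .
\end{equation}
We cover both. Theorem~\ref{thm:sv} does not depend on the choice. Theorem~\ref{thm:conv} concerns \eqref{eq:soft}, and Proposition~\ref{prop:alt} concerns \eqref{eq:alt}.

\subsection{The model for matrix completion}
The recovered matrix is $\mX=\mW^{[L-1]}\cdots\mW^{[0]}\in\sR^{m\times n}$, with arbitrary inner dimensions. Given a fidelity term $\gL_\sY$, row and column Laplacians $\mL_r,\mL_c$, and weights $\lambda_r,\lambda_c\ge0$, the loss is
\[
\gL=\gL_\sY(\mX)+\lambda_r\,\mathrm{tr}(\mX^\top\mL_r\mX)+\lambda_c\,\mathrm{tr}(\mX\mL_c\mX^\top).
\]
Its gradient in $\mX$ is $\mG=\nabla\gL_\sY(\mX)+2\lambda_r\mL_r\mX+2\lambda_c\mX\mL_c$. The gradient flow of the factors is therefore
\begin{equation}\label{eq:flow}
\dot\mW^{[l]}=-\big(\mW^{[L-1]}\cdots\mW^{[l+1]}\big)^\top\,\mG\,\big(\mW^{[l-1]}\cdots\mW^{[0]}\big)^\top,\qquad 0\le l\le L-1,
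\end{equation}
where empty products are identities. We assume only that $\gL_\sY$ is $C^1$ and that $\mL_r,\mL_c$ are continuous in $t$, so the Laplacians may be frozen or trained. The factors are \emph{balanced} if
\begin{equation}\label{eq:bal}
\mW^{[l+1]\top}\mW^{[l+1]}=\mW^{[l]}\mW^{[l]\top},\qquad 0\le l\le L-2.
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}
We first let $\mX$ evolve and compute the velocities of its singular values. We then fix $\mX$ and determine the limit and the convergence rate of the Laplacian.

\subsection{One factor determines the singular value dynamics}
\begin{thm}\label{thm:sv}
Let the factors follow \eqref{eq:flow} from a balanced initialization. Then the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $\mX(t)$ are locally Lipschitz in $t$. At every $t>0$ where they are differentiable, hence almost everywhere, every SVD $\mX(t)=\sum_s\sigma_s\vu_s\vv_s^\top$ satisfies
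\begin{equation}\label{eq:sv}
\dot\sigma_k=-L(\sigma_k^2)^{1-\frac1L}\big\langle\nabla\gL_\sY(\mX),\vu_k\vv_k^\top\big\rangle-2L(\sigma_k^2)^{\frac32-\frac1L}\gamma_k
\end{equation}
for all $k$, where $\gamma_k=\lambda_r\vu_k^\top\mL_r\vu_k+\lambda_c\vv_k^\top\mL_c\vv_k\ge0$.
\end{thm}

\begin{proof}
By \eqref{eq:flow}, $\mW^{[l+1]\top}\dot\mW^{[l+1]}=\dot\mW^{[l]}\mW^{[l]\top}$. Adding the transpose shows that the two sides of \eqref{eq:bal} have equal derivatives, so \eqref{eq:bal} holds at all times. It gives
\[
\mW^{[l]\top}\big(\mW^{[l+1]\top}\mW^{[l+1]}\big)^{j}\,\mW^{[l]}=\big(\mW^{[l]\top}\mW^{[l]}\big)^{j+1},
\]
so the product $\mX^\top\mX$ collapses from the middle. With $\mH=\mW^{[0]\top}\mW^{[0]}$, this collapse and the case $l=0$ of \eqref{eq:flow} yield
\begin{equation}\label{eq:Hdot}
\mX^\top\mX=\mH^L,\qquad \dot\mH=-\mX^\top\mG-\mG^\top\mX .
\end{equation}
Since $\mH$ is positive semidefinite, $\vv_s$ is an eigenvector for its $s$-th eigenvalue $h_s=\sigma_s^{2/L}$. Weyl's inequality for $\mW^{[0]}$ shows that $\sqrt{h_s}$, and hence $\sigma_s$, is locally Lipschitz.

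Fix a time $t_0$ as in the statement, and freeze the vectors $\vu_s,\vv_s$ at that time. Each $h_s$ is differentiable at $t_0$: this is clear if $h_s(t_0)>0$, and otherwise $h_s(t)=O((t-t_0)^2)$. By Ky Fan's inequality, the function
\[
t\longmapsto\sum_{s\le j}\big(h_s(t)-\vv_s^\top\mH(t)\vv_s\big)
\]
is nonnegative. It vanishes at $t_0$, so its derivative does too. Subtracting the case $j=k-1$ from the case $j=k$ gives
\[
\dot h_k=\vv_k^\top\dot\mH\vv_k=-2\sigma_k\,\vu_k^\top\mG\vv_k .
\]
For $L\ge2$, the map $h\mapsto h^{L/2}$ is $C^1$ on $[0,\infty)$, and the chain rule gives
\begin{equation}\label{eq:core}
\dot\sigma_k=-L(\sigma_k^2)^{1-\frac1L}\,\vu_k^\top\mG\vv_k .
\end{equation}
For $L=1$ we have $\dot\mX=-\mG$, and the same argument applied to $\sum_{s\le j}(\sigma_s(t)-\vu_s^\top\mX(t)\vv_s)$ gives \eqref{eq:core} directly. Finally, $\mX\vv_k=\sigma_k\vu_k$ and $\vu_k^\top\mX=\sigma_k\vv_k^\top$ imply
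$\vu_k^\top\mG\vv_k=\langle\nabla\gL_\sY(\mX),\vu_k\vv_k^\top\rangle+2\sigma_k\gamma_k$, which turns \eqref{eq:core} into \eqref{eq:sv}.
\end{proof}

This is \cite[Theorem 1]{AIR}. The weights $\lambda_r,\lambda_c$ are missing from $\gamma_k$ in the statement there, but they appear in its proof. The differentiability clause is needed because ordered singular values can have corners where they cross, and it loses nothing. Since $\sigma_k$ is the integral of its derivative, \eqref{eq:sv} holds at every point of an interval on which its right side is continuous.

The version with a signed, unordered analytic SVD, used in \cite{ACHL} and \cite[Appendix A]{AIR}, also follows. For such an SVD, the signs of the $\sigma_k$ and the order of the $|\sigma_k|$ are locally constant outside a discrete set of times. Equation \eqref{eq:core} is invariant under relabeling and under $(\sigma_k,\vu_k)\mapsto(-\sigma_k,-\vu_k)$. It therefore holds almost everywhere, and then everywhere by continuity.

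\subsection{The adaptive regularizer vanishes at rate $1/t$}
As in \cite[Section 4.2]{AIR}, let $\gT(\mX)$ be fixed. Split the off-diagonal pairs into
\[
\sS_1=\{(k,l):c_{kl}>0\},\qquad \sS_2=\{(k,l):k\ne l,\ c_{kl}=0\}.
\]
Let $N=m^2$ be the number of all pairs, let $z=m+|\sS_2|$ be the number with $c_{kl}=0$, and put $\gamma=2/z$. Define $\mL^*$ by
\[
\mL^*_{kl}=0\ \text{ on }\sS_1,\qquad \mL^*_{kl}=-\gamma\ \text{ on }\sS_2,\qquad \mL^*_{kk}=-\sum_{l\ne k}\mL^*_{kl}.
\]
If $\sS_1$ is empty, then $\gR\equiv0$, the flow below is stationary, and $\mL(t)=\mL^*$. We therefore assume $\sS_1\neq\emptyset$ and set $\delta=\min_{\sS_1}c_{kl}$ and $D=2\delta/N$. For rows of unit length, $\gamma$ and $D$ are the constants of \cite[Appendix B]{AIR}.

\begin{thm}\label{thm:conv}
Under \eqref{eq:soft}, let $\dot\mW=-\nabla_{\mW}\gR$, with all entries of $\mW(0)$ equal to some $\varepsilon\in\sR$. Then $\mW(t)$ exists and is symmetric for all $t\ge0$, and
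\begin{equation}\label{eq:upper}
|\mL_{kl}(t)-\mL^*_{kl}|\le
\begin{cases}
1/(1+Dt), & k\ne l,\\
(m-1)/(1+Dt), & k=l.
\end{cases}
\end{equation}
In the other direction,
\begin{equation}\label{eq:lower}
|\mL_{kl}(t)-\mL^*_{kl}|\ge\frac{2z}{N(z+c_{kl}t)}\qquad\text{for all }(k,l)\in\sS_1 .
\end{equation}
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{app:conv}.
\end{proof}

For unit rows with positive entries, \cite[Theorem 2]{AIR} claims the bounds $2e^{-Dt}/\gamma$ on $\sS_1$, $e^{-Dt}$ on $\sS_2$, and $2(m-1)e^{-Dt}/\gamma$ on the diagonal. It also gives the limit on $\sS_2$ as $+\gamma$, although the off-diagonal entries of $\mL$ are negative. Since $2/\gamma\ge1$, \eqref{eq:upper} implies all three bounds once this sign is corrected and $e^{-Dt}$ is replaced by $1/(1+Dt)$.

By \eqref{eq:lower}, no positive exponent can make the printed bound true. For a concrete instance, take the rows $(\frac35,\frac45)$, $(\frac35,\frac45)$, $(\frac45,\frac35)$, so that $z=5$, $\delta=2/25$ and $D=4/225$. Then $|\mL_{13}(1000)|\ge 2/153$, whereas the printed bound is below $10^{-6}$. The argument in \cite[Appendix B]{AIR} breaks down where a difference of velocities $\dot\mW_{\hat k\hat l}(t)-\dot\mW_{kl}(t)$ is bounded below by its initial value. That would make $\mW_{\hat k\hat l}-\mW_{kl}$ grow linearly, but by \eqref{eq:two} it grows only logarithmically.

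Exponential bounds do hold for the accelerated flow $\dot\mW=-e^{Dt}\nabla_{\mW}\gR$. Its state at time $t$ is that of the original flow at time $(e^{Dt}-1)/D$, which turns $1/(1+Dt)$ in \eqref{eq:upper} into $e^{-Dt}$.

The following statement replaces \cite[Corollary 1]{AIR}.

\begin{cor}\label{cor}
Under the hypotheses of Theorem~\ref{thm:conv}, $0\le\gR(t)\le m(m-1)/t$ for all $t>0$, and $t\,\gR(t)\to z(N-z)/N$ as $t\to\infty$.
\end{cor}
\begin{proof}
Proposition~\ref{prop:exact} in Appendix~\ref{app:conv} gives $\gR=(N-\beta)/\theta\le(N-z)/t$, and $z\ge m$. By \eqref{eq:two}, $\mP_{kl}\to0$ on $\sS_1$, so the other $z$ entries, which all equal $1/\beta$, tend to $1/z$. Thus $\beta\to z$, and \eqref{eq:clock} gives $\theta/t\to N/z$.
\end{proof}

\section{Conclusion}
The singular value dynamics of AIR follow from the two identities \eqref{eq:Hdot} for one Gram matrix. The Laplacian dynamics follow from the fact that $1/\mP_{kl}$ remains an affine function of $c_{kl}$. The qualitative claim of \cite{AIR} that the regularizer vanishes is correct for fixed data, but the rate is $1/t$. Like the original statement, Theorem~\ref{thm:conv} does not address convergence when $\mX$ and the Laplacian are trained together.

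\appendix
\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
Write $a=(k,l)$ for a pair of indices. By \eqref{eq:DE} and \eqref{eq:soft}, $\gR=\sum_ac_a\mP_a$, so the flow is
\[
\dot\mW_a=\mP_a(\gR-c_a).
\]
This vector field is smooth and bounded, so the solution exists for all $t\ge0$.

\begin{prop}\label{prop:exact}
There are scalar functions $\beta(t)\in[z,N]$ and $\theta(t)\in[t,Nt/z]$ such that
\begin{equation}\label{eq:affine}
1/\mP_a=\beta+\theta c_a\quad\text{for all }a,\qquad N=\beta+\theta\gR .
\end{equation}
In particular,
\begin{equation}\label{eq:two}
\frac zN\cdot\frac1{z+c_at}\le\mP_a(t)\le\frac1{z+c_at}.
\end{equation}
\end{prop}
\begin{proof}
We have $\frac d{dt}e^{-\mW_a}=(c_a-\gR)/S$. Integrating from the common initial value and multiplying by $S$ gives the first identity in \eqref{eq:affine}, with $\beta$ independent of $a$ and
\[
\theta(t)=S(t)\int_0^t\frac{d\tau}{S(\tau)}\ge0 .
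\]
Multiplying that identity by $\mP_a$ and summing gives the second, so $\beta\le N$. The $z$ pairs with $c_a=0$ each have probability $1/\beta$. Hence $\beta\ge z$, and $\mP_a\le1/z$ for every $a$.

Subtracting the two identities and multiplying by $\mP_a$ gives $\theta\dot\mW_a=N\mP_a-1$. Since $\dot S/S=\sum_a\mP_a\dot\mW_a$, we obtain
\begin{equation}\label{eq:clock}
\dot\theta=1+\theta\,\dot S/S=N\sum_a\mP_a^2 .
\end{equation}
The right side is at least $1$ by Cauchy--Schwarz, and at most $N/z$ because $\mP_a\le1/z$. As $\theta(0)=0$, the bounds on $\theta$ follow.
\end{proof}

The first identity in \eqref{eq:affine} says that $\mP$ minimizes $\sum_a(\theta c_a\mP_a-\log\mP_a)$ over the simplex. The trajectory is thus a central path in the sense of linear programming \cite{BL}, although we do not need this fact.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Since $c_{kl}=c_{lk}$, \eqref{eq:affine} shows that $\mP$, and hence $\mW$, is symmetric. Thus $\mL_a=-2\mP_a$ off the diagonal.

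On $\sS_1$ the error is $2\mP_a$. The left inequality of \eqref{eq:two} gives \eqref{eq:lower}. The right one gives $2\mP_a\le2/(z+\delta t)\le1/(1+Dt)$, because $z\ge2$ and $N\ge4$.

On $\sS_2$ the error is $2/z-2/\beta=\gamma q$, where $q=1-z/\beta=\sum_{a\in\sS_1}\mP_a$. We have $q\le1-z/N$ because $\beta\le N$, and $q\delta t\le N-z$ by \eqref{eq:two}. Therefore
\[
\gamma q\,(1+Dt)\le3\gamma\Big(1-\frac zN\Big)=\frac6z-\frac6N\le1 .
\]
For the last step, note that $\sS_1$ and $\sS_2$ are both nonempty here. So $m\ge3$ and $z\ge m+2$, and either $z\ge6$ or $(z,N)=(5,9)$.

The diagonal bound follows because every row of $\mL-\mL^*$ sums to zero.
\end{proof}

\section{The other parameterization is no faster}\label{app:alt}
Reading \cite[Theorem 2]{AIR} with \eqref{eq:alt} in place of \eqref{eq:soft} does not rescue it. The rate is again $1/t$, and the entries on $\sS_2$ diverge. The rate comes from a differential inequality of the kind used in \cite{MXSS,Walton}.

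\begin{prop}\label{prop:alt}
Under \eqref{eq:alt}, let $\sS_1\ne\emptyset$ and $\dot\mW=-\nabla_{\mW}\gR$, with all entries of $\mW(0)$ equal. Then $\mW(t)$ exists and is symmetric for all $t\ge0$, and
\begin{equation}\label{eq:altrate}
\frac1{\gR(0)^{-1}+9t}\le\gR(t)=\frac12\sum_{a\in\sS_1}c_a|\mL_a(t)|\le\frac1{\gR(0)^{-1}+t/N}.
\end{equation}
Moreover, $\mL_a(t)\to-\infty$ for every $a\in\sS_2$.
\end{prop}
\begin{proof}
Now $\dot\mW_a=\gR\mP_a-c_a\mA_a$. These velocities sum to $-\gR$, and their absolute values sum to at most $3\gR$. Hence
\[
\gR^2/N\le\sum_a\dot\mW_a^2=-\dot\gR\le9\gR^2 .
\]
The speed is therefore at most $3\gR(0)$, so the solution is global. It is symmetric by uniqueness, since $\gR$ is invariant under transposing $\mW$. Integrating $1/N\le\frac d{dt}\gR^{-1}\le9$ gives \eqref{eq:altrate}.

Next, $\frac d{dt}e^{-\mW_a}=-\gR/S+c_a\mA_ae^{-\mW_a}$. So the entries with $c_a=0$ share one value $w(t)$, and no entry of $\mW$ exceeds it. For these entries $\mP_a\ge1/N$ and $\dot w\ge\gR/N$. The lower bound in \eqref{eq:altrate} then forces $w\to\infty$. On $\sS_2$ we conclude that $-\mL_a=e^{w}\mP_a\ge e^w/N\to\infty$.
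\end{proof}

\end{document}
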